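# Approximate d-stationary points for multicomposite optimization and RNN training in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total work needed to compute an $\epsilon$-approximate d-stationary point of the $\ell_1$-penalized training problem of a deep or recurrent ReLU network. Jin, Wang and Chen need $\mathcal O(\epsilon^{-2})$ iterations, but one iteration may involve exponentially many convex programs. We prove that, after a small Gaussian perturbation of the network equations, a projected gradient method finds such a point in polynomial time. The result holds at every depth and needs no constraint qualification. The definition asks for a nearby point at which no slope is below $-\epsilon$, and our proof shows that this point exists without constructing it. We also show that both features are necessary. Without the perturbation the problem is NP-hard. With it, the nearby point cannot be computed in polynomial time, under hardness hypotheses for hash functions and local search.

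## 1 Introduction

For $\xi\in\mathbb R^m$, consider
$$
\min_{z\in\mathbb R^n}\ \Theta_\xi(z):=F(z^+,z^-)+h\big(c(z^+,z^-)-\xi\big), \tag{P}
$$
where $z^\pm=\max\{\pm z,0\}$. The maps $F$ and $c$ have locally Lipschitz derivatives, $h$ is convex and $\beta$-Lipschitz, and $\Theta_0\ge0$. The vector $\xi$ is the perturbation.

The main example is the penalized Elman RNN problem of Jin, Wang and Chen [12]. There $z$ collects the weights and the auxiliary variables, $F$ is the squared error plus Tikhonov terms, and $h$ is a weighted $\ell_1$-norm. The map $c$ lists, for all sequences and time steps, the residuals
$$
u_t-Wa_{t-1}-V\mathsf x_t-b,\qquad a_t-u_t^+,\qquad v_t-Aa_t-b'. \tag{1.1}
$$
Any multicomposite problem built from smooth maps, maxima and minima has a penalized form (P), once each nonsmooth operation is given its own equation. Exact penalty problems for programs with complementarity constraints also have this form.

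Methods with d-stationarity guarantees usually examine all nearly active pieces of the objective [7, 12, 16]. For the RNN, an iteration of the algorithm SRPA of [12] solves up to $2^k$ convex programs when $k$ pre-activations are near zero. The experiments in [12] sample a single piece, which the analysis there does not cover. Other randomized methods with cheap iterations appear in [6, 10]. To our knowledge, no polynomial bound on the total work was known at arbitrary depth.

Polynomial bounds are known for weaker notions, such as Goldstein stationarity [23] and approximate M- or C-stationarity [21]. In contrast, getting near a point with a small subgradient takes exponentially many queries in the black-box model [14]. Even testing d-stationarity is co-NP-hard [20]; see also [22].

A generic perturbation restores the linear independence conditions under which M-stationary points are d-stationary [1, 18]. These results are qualitative. Among exponentially many pieces, some may remain exponentially close to degenerate, and a descent method may visit them. We therefore use smoothed analysis [19], which was recently applied to methods of continuous optimization in [3].

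### 1.1 Contribution

First, we prove that approximate M-stationarity near a *fixed* center implies, with high probability, approximate d-stationarity of that center (Theorem 2.1). The failure probability is a sum of $2n$ terms, one for each side of each kink. It does not involve the number of pieces or any condition number.

Second, we give an algorithm, RPG, that returns an $\epsilon$-approximate d-stationary point of (P) with probability $1-p$ when $\xi\sim\mathcal N(0,\sigma^2I)$ (Theorem 3.1). For the RNN problem of [12], its running time is polynomial in the problem size, the penalty parameters, $1/\epsilon$, $1/\sigma$ and $1/p$.

Finally, we prove two lower bounds. The perturbation cannot be removed unless NP $\subseteq$ BPP (Proposition 4.1). Under two hardness hypotheses, no smoothed polynomial-time algorithm can output the nearby stationary point itself (Theorem 4.2). The distance tolerance in the definition of [12] is therefore what makes polynomial time possible.

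### 1.2 Organization

Section 2 contains the existence theorem. Section 3 presents RPG and applies it to RNN training. Section 4 proves the lower bounds.

### 1.3 Notation and preliminaries

Norms are Euclidean unless marked otherwise, $\mathbb B(x;r)$ is a closed ball, and $[k]=\{1,\dots,k\}$. Throughout, $\epsilon,p,\sigma\in(0,1]$.

**Definition 1.1.** A point $y$ is *$\epsilon$-stationary* for $\Theta$ if $\Theta'(y;d)\ge-\epsilon\|d\|$ for all $d$. Following [12], $z$ is an *$\epsilon$-approximate d-stationary point* if $\mathbb B(z;\epsilon)$ contains an $\epsilon$-stationary point. We call the latter a *witness*.

Our functions are locally Lipschitz and directionally differentiable. For them, $\epsilon$-stationarity is equivalent to
$$
\Theta(z)\ge\Theta(y)-\epsilon\|z-y\|-o(\|z-y\|). \tag{1.2}
$$

We identify $z$ with $x=(z^+,z^-)$, which ranges over
$$
\mathcal C=\{x\in\mathbb R^{2n}_+ : x_jx_{\bar j}=0\text{ for all }j\}.
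$$
Here $\bar j=j\pm n$ is the partner of $j$. We have $\|x-x'\|\le\|z-z'\|\le\sqrt2\|x-x'\|$. To project onto $\mathcal C$, one keeps the larger positive part in each pair.

Write $f_\xi(x)=F(x)+h(c(x)-\xi)$. Let $f^\mu_\xi$ be the same function with $h$ replaced by its Moreau envelope $h_\mu$. Recall that $0\le h-h_\mu\le\mu\beta^2/2$, that $\nabla h_\mu$ is $\mu^{-1}$-Lipschitz, and that $\lambda=\nabla h_\mu(y)$ satisfies $\|\lambda\|\le\beta$ and $\lambda\in\partial h(y-\mu\lambda)$.

We say that $K\ge1$ is *valid* on a ball if it bounds $\beta$, $\|\nabla F\|$, $\|J_c\|$ and $L_F+\beta L_c$ there. Here $J_c$ is the Jacobian, and $L_F,L_c$ are Lipschitz constants of $\nabla F$ and $J_c$ on the ball.

## 2 Relationship between short projected steps and d-stationarity

Fix a center $\bar x=(\bar z^+,\bar z^-)$, a constant $K$ valid on $\mathbb B(\bar x;1)$, and an integer $M\ge1$. Let $\eta=\epsilon/4$, take $r>0$ with $160nMKr\le\eta$, and set
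$$
\mu=\frac{r^2}{K},\qquad \alpha=\frac{\mu}{4K^2},\qquad \Delta=\frac{40Kr^2}{\eta},\qquad \tau=2MK\Delta. \tag{2.1}
$$
Then $4nM\Delta\le r$, $\mu\le r/4$ and $Kr\le\eta$. A projected gradient step from $x\in\mathcal C$ is
$$
\hat x\in\Pi_{\mathcal C}\big(x-\alpha\nabla f^\mu_\xi(x)\big). \tag{2.2}
$$
We say that $\xi$ *traps* $\bar x$ if some step from a point of $\mathcal C\cap\mathbb B(\bar x;r)$ has length at most $\alpha\eta$.

This is a form of approximate M-stationarity, as obtained by projected gradient steps in [11]. It does not imply d-stationarity nearby. The positive coordinates of $\hat x$ may be tiny, and removing the smoothing may push them through zero. We therefore allow them to be slightly negative at first.

For a set $B\subseteq[2n]$ containing no pair of partners, define the closed cone
$$
T_B=\{x: x_{\bar j}=0\text{ if }j\in B;\ \ x_j,x_{\bar j}\ge0\text{ and }x_jx_{\bar j}=0\text{ if }j,\bar j\notin B\}.
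$$
The coordinates in $B$ are free. Among points that are positive on $B$, the sets $T_B$ and $\mathcal C$ coincide.

With $g=\nabla F(\bar x)$ and $A=J_c(\bar x)$, the piecewise affine model at $\bar x$ is
$$
\Phi_\xi(x)=F(\bar x)+g^\top(x-\bar x)+h(q_\xi(x)),\qquad q_\xi(x)=c(\bar x)+A(x-\bar x)-\xi .
$$
For $0\le k\le2n$, let $E_k$ be the set of $\xi$ for which there are $B$ and $x\in T_B$ such that

- (a) $\Phi_\xi(x')\ge\Phi_\xi(x)-3\eta\|x'-x\|$ for all $x'\in T_B$;
- (b) $x_j\ge-\Delta$ for all $j\in B$, and $x_j\ge\Delta$ for all $j\in B\cap[k]$;
- (c) $\|x-\bar x\|\le2r+2kM\Delta$.

Each $E_k$ is closed, because $B$ ranges over a finite set and $x$ over a compact one.

**Lemma 2.1.** If $\xi$ traps $\bar x$, then $\xi\in E_0$.

*Proof.* Let the short step go from $x$ to $\hat x$, and let $B$ be the support of $\hat x$. For $d\in T_B$ and small $t>0$ we have $\hat x+td\in\mathcal C$. The projection property then gives $\nabla f^\mu_\xi(x)^\top d\ge-\eta\|d\|$.

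Put $\lambda=\nabla h_\mu(c(x)-\xi)$. Since $\|\nabla f^\mu_\xi(x)-g-A^\top\lambda\|\le Kr\le\eta$,
$$
(g+A^\top\lambda)^\top d\ge-2\eta\|d\|\qquad\text{for all }d\in T_B. \tag{2.3}
$$
We have $\lambda\in\partial h(w)$ for $w=c(x)-\xi-\mu\lambda$, and
$$
2\beta\|q_\xi(\hat x)-w\|\le2\beta\big(K\alpha\eta+\tfrac12L_cr^2+\mu\beta\big)\le4Kr^2 .
$$
Hence, for every $x'$,
$$
h(q_\xi(x'))\ge h(w)+\lambda^\top(q_\xi(x')-w)\ge h(q_\xi(\hat x))-4Kr^2+\lambda^\top A(x'-\hat x).
$$
Since $T_B-\hat x=T_B$, this and (2.3) give
$$
\Phi_\xi(x')\ge\Phi_\xi(\hat x)-4Kr^2-2\eta\|x'-\hat x\|\qquad\text{for all }x'\in T_B .
$$
As in Ekeland's principle [5], the function $\Phi_\xi+3\eta\|\cdot-\hat x\|$ therefore has a minimizer $\tilde x$ on $T_B$, and $\|\tilde x-\hat x\|\le4Kr^2/\eta\le\Delta$. This point satisfies (a) by the triangle inequality, and (b) because $\hat x\ge0$. Finally, $\|\tilde x-\bar x\|\le r+\alpha\eta+\Delta\le2r$. ∎

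The next lemma repairs the signs one coordinate at a time. This way of avoiding a union bound over solutions is in the spirit of the isolation lemmas of [2, 15].

**Lemma 2.2.** Let $\xi\sim\mathcal N(\xi^0,\tau^2I)$ with $\xi^0$ arbitrary. For each $k\in[2n]$,
$$
\Pr[\xi\in E_{k-1}\setminus E_k]\le\frac3{2M}.
$$

*Proof.* Let $D=E_{k-1}\setminus E_k$ and $a=2\Delta Ae_k$. Take $\xi\in D$ and a pair $(B,x)$ showing that $\xi\in E_{k-1}$. Then $k\in B$, since otherwise the same pair would show that $\xi\in E_k$. So $T_B$ is invariant under translation along $e_k$. Moreover,
$$
\Phi_{\xi+tAe_k}(x'+te_k)=\Phi_\xi(x')+tg_k\qquad\text{for all }x',t .
$$
For $i\in[M]$, the pair $(B,x+2i\Delta e_k)$ thus shows that $\xi+ia\in E_k$. In particular $\xi+ia\notin D$. Consequently the sets $D,D+a,\dots,D+Ma$ are pairwise disjoint.

Let $\gamma$ be the density of $\xi$. Since $M\|a\|\le\tau$,
$$
(M+1)\Pr[D]=\sum_{i=0}^M\int_{D+ia}\gamma(y-ia)\,dy\le\int\sup_{0\le t\le M}\gamma(y-ta)\,dy=1+\frac{M\|a\|}{\sqrt{2\pi}\,\tau}\le\frac32 .\qquad∎
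$$

**Lemma 2.3.** If $\xi\in E_{2n}$, then $\bar z$ is an $\epsilon$-approximate d-stationary point of $\Theta_\xi$.

*Proof.* Let $(B,x)$ satisfy (a)–(c) with $k=2n$. Then $x\in\mathcal C$ and $\|x-\bar x\|\le3r$. The set $\mathcal U=\mathcal C\cap\mathbb B(x;\Delta/2)$ lies in $T_B\cap\mathbb B(\bar x;4r)$, where $|f_\xi-\Phi_\xi|\le8Kr^2$.

Let $x^*$ minimize $f_\xi+4\eta\|\cdot-x\|$ on $\mathcal U$. By (a),
$$
f_\xi(x^*)+4\eta\|x^*-x\|\le f_\xi(x)\le f_\xi(x^*)+3\eta\|x^*-x\|+16Kr^2 .
$$
So $\|x^*-x\|\le0.4\Delta$, and $x^*$ is interior to $\mathbb B(x;\Delta/2)$. It follows that $f_\xi(x')\ge f_\xi(x^*)-\epsilon\|x'-x^*\|$ for all $x'\in\mathcal C$ near $x^*$. The corresponding point $z^*$ satisfies (1.2), and $\|z^*-\bar z\|\le4\sqrt2\,r\le\epsilon$. ∎

**Theorem 2.1.** Let $\xi\sim\mathcal N(\xi^0,\tau^2I)$. The probability that $\xi$ traps $\bar x$ while $\bar z$ is not an $\epsilon$-approximate d-stationary point of $\Theta_\xi$ is at most $3n/M$.

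*Proof.* By Lemmas 2.1 and 2.3, the event lies in $E_0\setminus E_{2n}\subseteq\bigcup_{k=1}^{2n}(E_{k-1}\setminus E_k)$. Apply Lemma 2.2. ∎

The pair $(B,x)$ may change each time $k$ increases. The proof thus gives no procedure for finding the witness.

## 3 RPG

Theorem 2.1 requires a center that is independent of the noise. The resampled projected gradient method (RPG) arranges this by withholding a small part of $\xi$ and simulating independent copies of that part.

Given a starting point $z^1$, with corresponding $x^1\in\mathcal C$, put
$$
\chi=\sqrt m+\sqrt{2\ln(4/p)},\qquad \Omega=\Theta_0(z^1)+2\beta\sigma\chi+1 .
$$
Let $K$ be valid on $\mathbb B(x^1;65\Omega/\epsilon)$. Use (2.1) with
$$
M=\Big\lceil\frac{12n}p\Big\rceil,\qquad r=\min\Big\{\frac{\eta^2}{2560MK^3(n+\chi)},\ \Big(\frac{\sigma\eta}{80MK^2}\Big)^{1/2}\Big\},\qquad J=\Big\lceil\frac{32\Omega}{p\eta r}\Big\rceil .
$$
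These choices give $160nMKr\le\eta$, $\tau\le\sigma$, and
$$
2\beta\tau\chi+\mu\beta^2/2\le\eta r/8. \tag{3.1}
$$

**Algorithm 3.1 (RPG).** The input includes $\xi$.

1. With $\kappa=1-\tau^2/\sigma^2$ and $\omega\sim\mathcal N(0,I)$, set $\xi^0=\kappa\xi+\tau\sqrt\kappa\,\omega$. If $\|\xi^0\|>\sigma\chi$, return $z^1$.
2. Draw $k^*$ uniformly from $[J]$.
3. For $k=1,\dots,k^*-1$, perform the following *trial*. Draw $\zeta^k\sim\mathcal N(0,I)$. If $\|\zeta^k\|>\chi$, set $x^{k+1}=x^k$. Otherwise iterate (2.2) from $x^k$, with perturbation $\xi^0+\tau\zeta^k$, and test after each step:
   - If the step has length at most $\alpha\eta$, end the trial with $x^{k+1}=x^k$.
   - Otherwise, if the total length of the steps exceeds $r$, end the trial with $x^{k+1}$ equal to the last iterate. We say that the trial *escapes*.
4. Return the point $z$ corresponding to $x^{k^*}$.

### 3.1 Complexity bounds

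**Lemma 3.1.** Suppose that $\|\xi^0\|\le\sigma\chi$. However many trials are run, at most $8\Omega/(\eta r)$ of them escape, and $K$ is valid on every $\mathbb B(x^k;1)$.

*Proof.* We argue by induction on $k$. Write $\tilde f=f^\mu_{\xi^0+\tau\zeta^k}$. On $\mathbb B(x^k;1)$, the gradient of $\tilde f$ is bounded by $2K^2$ and is $(2K^2/\mu)$-Lipschitz.

Comparing $\hat x$ with $x$ in the projection gives $\nabla\tilde f(x)^\top(\hat x-x)\le-\|\hat x-x\|^2/(2\alpha)$. Therefore
$$
\|\hat x-x\|\le\mu,\qquad \tilde f(\hat x)\le\tilde f(x)-\|\hat x-x\|^2/(4\alpha).
$$
In an escaping trial every step is longer than $\alpha\eta$, so $\tilde f$ falls by at least $\eta r/4$. By (3.1), $f_{\xi^0}$ falls by at least $\eta r/8$.

Since $f_{\xi^0}(x^1)-\inf_{\mathcal C}f_{\xi^0}\le\Omega$, the bound on the number of escapes follows. Each escape moves the center by at most $2r$. Hence $\|x^{k+1}-x^1\|\le64\Omega/\epsilon$, which completes the induction. ∎

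**Theorem 3.1.** Let $\xi\sim\mathcal N(0,\sigma^2I)$. With probability at least $1-p$ over $\xi$ and its own random choices, RPG returns an $\epsilon$-approximate d-stationary point of $\Theta_\xi$. The number of projected gradient steps is always
$$
\mathcal O\Big(\frac{\Omega K^9n^2(n+\chi)^2}{p^3\epsilon^6}+\frac{\Omega K^5n}{p^2\sigma\epsilon^3}\Big).
$$

*Proof.* A covariance computation shows that $\xi^0\sim\mathcal N(0,\kappa\sigma^2I)$, and that $\zeta=(\xi-\xi^0)/\tau$ is standard normal and independent of $\xi^0$. After Step 1, the algorithm uses $\xi$ only through $\xi^0$. If all $J$ trials were run, $(\xi^0,x^{k^*},\zeta)$ would therefore have the same law as $(\xi^0,x^{k^*},\zeta^{k^*})$.

By Gaussian concentration, the events $\|\xi^0\|>\sigma\chi$ and $\|\zeta^{k^*}\|>\chi$ each have probability at most $p/4$. By Lemma 3.1, trial $k^*$ escapes with probability at most $p/4$. Outside these three events, $\xi^0+\tau\zeta^{k^*}$ traps $x^{k^*}$. Thus $\xi$ traps $x^{k^*}$ with probability at least $1-3p/4$.

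Conditional on $(\xi^0,x^{k^*})$, the vector $\xi$ has law $\mathcal N(\xi^0,\tau^2I)$. Theorem 2.1 bounds the remaining failure probability by $3n/M\le p/4$.

A trial has at most $1+r/(\alpha\eta)$ steps. The total is $\mathcal O(\Omega K^3/(p\eta^2r^2))$, and substituting $r$ gives the bound. ∎

**Remark 3.1.** If the second term in the definition of $r$ is the smaller one, then $\tau=\sigma$ and $\xi^0=0$. RPG then never reads $\xi$. It computes, from the unperturbed problem alone, one point that serves for most perturbations.

### 3.2 RNN training

**Corollary 3.2.** Consider the penalized RNN problem of [12], with each residual in (1.1) perturbed by independent $\mathcal N(0,\sigma^2)$ noise. RPG finds an $\epsilon$-approximate d-stationary point with probability at least $1-p$. Its number of arithmetic operations is polynomial in the following quantities:

- the number and length of the sequences and the layer widths;
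- the magnitudes of the data and of the regularization and penalty parameters;
- $1/\epsilon$, $1/\sigma$ and $1/p$.

*Proof.* Take $z^1=0$. Both $F$ and $c$ are quadratic, so their derivatives grow at most linearly. Thus $\Omega$ and a valid $K$ are polynomially bounded. A step evaluates the residuals and $\nabla F$, clips the scaled residuals, multiplies by $J_c^\top$, and projects pairwise. ∎

No stability assumption on $W$ is used.

The approximate second-order condition of [12, Definition 1.4] concerns only unit directions whose slope is exactly $-\epsilon$. Running RPG with $\epsilon/2$ leaves no such direction at the witness, so that definition is met as well. We make no stronger claim about curvature.

The usual exact penalty argument transfers the result to the training loss. Suppose that $z=(\theta,u)$ and $h(y)=\sum_j\beta_j|y_j|$. Suppose also that the equations $c=y$ have a unique solution $z=Z(\theta,y)$, given by the forward pass. Let $\phi(\theta,y)$ be the value of $F$ there.

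**Lemma 3.2.** Let $Z(\theta,y)$ be $\epsilon$-stationary for $\Theta_\xi$. If $Z$ and $\phi$ are $S$-Lipschitz near $(\theta,y)$ and all $\beta_j\ge3S$, then $y=\xi$ and $\theta$ is $S\epsilon$-stationary for $\phi(\cdot,\xi)$.

*Proof.* For small $t>0$, the point $Z(\theta,y+t(\xi-y))$ is within $St\|\xi-y\|$ of $Z(\theta,y)$ and lowers $\Theta_\xi$ by at least $2St\|\xi-y\|$. By (1.2), $y=\xi$. Now apply (1.2) along $Z(\theta+td,\xi)$. ∎

The training loss itself is therefore handled in smoothed polynomial time whenever the sensitivity $S$ is polynomially bounded.

## 4 Lower bounds

Symbols introduced in this section are local to it. The hard instances have affine $F$ and $c$; we do not claim that they are Elman networks.

A *circuit* with variables $\theta$ and offsets $y$ has gates and value
$$
a_g=L_g(\theta,|\theta|,|a_1|,\dots,|a_{g-1}|)+y_g,\qquad \phi(\theta,y)=L_0(\theta,|\theta|,|a|),
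$$
where the $L_g$ are linear. Thus $\phi$ is positively homogeneous in $(\theta,y)$. Its *sensitivity* $S$ is a Lipschitz constant of $(\theta,y)\mapsto(\theta,a,\phi)$. For a bias vector $b$, the function
$$
\Theta_\xi(\theta,a)=L_0+3S\sum_g|a_g-L_g-b_g-\xi_g| \tag{4.1}
$$
has the form (P) and satisfies $\Theta_0\ge\phi(\theta,b)$. Lemma 3.2 applies to it.

Write $\operatorname{mar}(o)=\min_i|o_i|$, and let $\operatorname{clip}_C$ be the projection onto $[-C,C]$. We use three elementary facts.

- **(F1)** A formula in affine maps, absolute values, maxima and minima equals some $\phi(\cdot,b)$ up to a constant, since $2\max\{u,v\}=u+v+|u-v|$. Replacing $b$ by $b+e$ only shifts the arguments of these operations by constants of size at most $\|e\|_\infty$.
- **(F2)** Extend a Boolean circuit $\pi$ on $\{\pm1\}$, with $+1$ for true, by using $\min$, $\max$, negation and the constants $\pm2$. The extension $\hat\pi$ is 1-Lipschitz in the maximum norm, and $\pi(\operatorname{sgn}o)\hat\pi(o)\ge\min\{2,\operatorname{mar}(o)\}$.
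- **(F3)** If an objective is nondecreasing in a minimum, an $\epsilon$-stationary point stays $\epsilon$-stationary when the minimum is replaced by an active argument.

### 4.1 Unperturbed problems

The following adapts the 3-SAT approach to stationarity testing in [20].

**Proposition 4.1.** For $\xi=0$, computing an $\epsilon$-approximate d-stationary point of (P) is NP-hard, even when $K$, $\Omega$ and $1/\epsilon$ are polynomially bounded.

*Proof.* For a CNF formula $\pi$ in $q$ variables, use (4.1) for the nonnegative function
$$
2+\|\theta\|_\infty-2\big[\min\{\hat\pi(\theta),1\}\big]_+ .
$$
It has slope $-1$ along a direction of norm at most $\sqrt q$ in each of three cases:

- If $\theta\ne0$ and $\hat\pi(\theta)\le0$, use $-\theta/\|\theta\|_\infty$.
- If $0<\hat\pi(\theta)<1$, use $\operatorname{sgn}\theta$.
- If $\theta=0$ and $\pi$ is satisfiable, use a satisfying assignment.

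Take $\epsilon=1/(4S\sqrt q)$. By Lemma 3.2, a witness has $\theta=0$ if $\pi$ is unsatisfiable, and $\|\theta\|\ge1$ otherwise. Any point within $\epsilon$ of it decides satisfiability. ∎

### 4.2 Computing the witness

A local search instance $I$ (cf. [13]) consists of Boolean circuits $\operatorname{next}:\{\pm1\}^q\to\{\pm1\}^q$ and $\operatorname{val}:\{\pm1\}^q\to\{0,\dots,T-1\}$. The task is to find a *sink*, that is, an $s$ with $\operatorname{val}(\operatorname{next}(s))\le\operatorname{val}(s)$. We assume that the following hold for some $\delta\in(0,1)$.

- **(H1)** For all polynomial bounds on input length and circuit size, there is an efficient keyed hash family $H_\kappa$ with $\lambda$-bit outputs and the following property. For every function $\Gamma$ within those bounds, a circuit of size $2^{\lambda^\delta}$, given a random key $\kappa$, finds $x$ with $H_\kappa(x)=\Gamma(x)$ only with negligible probability.
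- **(H2)** No randomized algorithm finds a sink of every instance, with probability $1/3$, in time $T^\delta\operatorname{poly}(|I|)$.

Hypothesis (H1) is correlation intractability. Peikert and Shiehian [17] construct such families from Learning with Errors; we need subexponential security. Hypothesis (H2) is a quantitative form of the hardness of PLS. It holds when the circuits are black boxes hiding a random path.

**Theorem 4.2.** Under (H1) and (H2), no randomized algorithm outputs the sign pattern of an $\epsilon$-stationary point of (P), with probability $1/2$ over $\xi\sim\mathcal N(0,\sigma^2I)$ and its own choices, in time polynomial in the input size, $K$, $\Omega$, $1/\sigma$ and $1/\epsilon$.

The proof builds a tree of circuits. Each circuit cancels the noise of its children to high precision and uses them as subroutines. A hash function decides which children are run and which have their cancellation tested. The cancellation uses redundant digit expansions as in [4]. Combining the hash with list recovery is an idea of [9].

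**Setup.** Fix a constant depth $D$, and let $\lambda=\lceil|I|^{2/\delta}\rceil$. "Polynomial" means polynomial in $\lambda$, with degree depending on $D$. Let $P=(3/2)^\nu$, where $\nu\le\lambda$ is chosen at the end.

For sinks, set $v(s)=\infty$ and redefine $\operatorname{next}(s)=s$. Otherwise set $v=\operatorname{val}$. Then $v(\operatorname{next}(s))\ge v(s)+1$ for all $s$.

We construct circuits $\phi_0,\dots,\phi_D$, called *machines*, with tolerances $\eta_\ell$ and gains $G_\ell$. The nominal bias $b_\ell(s,w)$ depends on a string $s\in\{\pm1\}^q$ and a $\pm1$ string $w$ of *labels*. Each of their bits has an *input gate* with $L_g=0$ and bias $3+2\cdot\text{bit}$. No other bias depends on $(s,w)$. The signals $u_0=2s$ and $2w$ are thus available. Formulas below are written at the nominal bias.

At level 0, take $-P^{-1}\|\widehat{\operatorname{next}}(u_0)\|_1+\mathrm{Gauge}$ and $G_0=1$. At level $\ell\ge1$, take
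$$
\sum_{c\in\mathbb F_Q^2}\phi_{\ell-1}(\theta_c,y_c+p_c)+\mathrm{Pipe}+\frac{\min\{\mathrm{Tune},\mathrm{Work}\}}P+\sum_{j=1}^kU^{-2j}\mathrm{Stage}_j-\frac{\|u_1\|_1}P+\mathrm{Gauge}.
$$
In both cases, the $q$ gates of the displayed $\ell_1$-norm are the *output gates*. The copies of $\phi_{\ell-1}$ are the *children*, and their gates have nominal bias $0$ in $\phi_\ell$.

The machine's *own* variables are $u_1,\dots,u_k\in\mathbb R^q$ and, for every gate $g$ of every child, a chain $p_g,x_{g,j},t_{g,j}$ with $j\in[\nu]$. Put $t_{g,0}=p_g$ and $\tau_g=t_{g,\nu}$, and define
$$
\begin{aligned}
\mathrm{Pipe}&=U\sum_{g,j}\big|t_{g,j}-\operatorname{clip}_{C_2}\big(\tfrac32t_{g,j-1}-\operatorname{clip}_1(x_{g,j})\big)\big|,\\
\mathrm{Tune}&=C_1+C_3^{-1}\sum_{g,j}10^{-3j}\min_{d=\pm1}\big\{|x_{g,j}-2d|+50[-d\,t_{g,j-1}]_+\big\},\\
\mathrm{Work}&=C_2[\tfrac32-\operatorname{mar}(x)]_++\sum_c\min\big\{\mathrm{Test}_c+C_2[1+\hat\pi_c]_+,\ \mathrm{Run}_c+C_2[1-\hat\pi_c]_+\big\},\\
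\mathrm{Test}_c&=\tfrac12\big[\|\tau_c\|_\infty-2\big]_+,\\
\mathrm{Run}_c&=C_0\sum_{g\text{ non-output}}|\tau_g-Rb_g|+C_0\sum_{g\text{ output}}\big[|\tau_g-Rb_g|-2\big]_+ .
\end{aligned}
$$
In $\mathrm{Run}_c$, the sums are over the gates of child $c$, and $b=b_{\ell-1}(\operatorname{sgn}u_k,w_c)$, with signs computed by $\operatorname{clip}_1$. Let $o_c=(\tau_g-Rb_g)_{g\text{ output}}$ be the child's *reply*.

**Selection.** Read $H_\kappa(w,\operatorname{sgn}x)$ as the coefficients of a polynomial of degree below $\lambda$ over $\mathbb F_Q$. The $Q$ children on its graph are *selected*. The predicate $\pi_c$ says that $c$ is selected, and $\hat\pi_c$ is evaluated at $(2w,x)$. Each level has an independent key.

**Labels.** Call a gate of a machine *rigid* if it belongs to a child or to Pipe, or if it is an outer absolute value in the first sum of some $\mathrm{Run}_c$. The string $w$ contains one label per rigid gate. At level $D$ all labels are empty.

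For a rigid gate $g$ of child $c$, let $g^*$ be its gate in $\mathrm{Run}_c$. Its label in $w_c$ consists of $\operatorname{sgn}x_{g,\cdot}$ and the parent's labels of $g$, of $g^*$, and of the $5\nu$ Pipe gates of chain $g$. Labels thus have length at most $(8\nu)^D$. The number of rigid gates at a level is known before that level's hash family is chosen.

**Stages.** The *candidates* of stage $j$ are $u_{j-1}$, together with $u_{j+1}$ if $j<k$, or all replies $o_c$ if $j=k$. For $0\le i\le U$, let $\pi_{j,i}(s_1,s_2)$ be the predicate
$$
v(s_2)\ge v(s_1)+iU^{k-j}G_{\ell-1}.
$$
Put $\mathrm{Bad}_i(o,\gamma)=100UC_3\big([\gamma-\operatorname{mar}(o)]_++[1-\hat\pi_{j,i}(u_{j-1},o)]_+\big)$. Then $\mathrm{Stage}_j$ is the minimum, over $i$ and the candidates $o$, of
$$
\begin{aligned}
\mathrm{Keep}_i&=-2iC_3+\mathrm{Bad}_i(u_j,1.8),\\
\mathrm{Copy}_{i,o}&=(1-2i)C_3+\mathrm{Bad}_i(o,1.6)+\|u_j-2\operatorname{clip}_1(o)\|_1 .
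\end{aligned}
$$
We set $G_\ell=U^kG_{\ell-1}$.

**Gauge.** Let $\vartheta$ be the own variables, and let $g$ range over the gates defined so far outside the children. Set
$$
\mathrm{Gauge}=C_4\sum_g\big(|a_g|+\big|C_4-|a_g|\big|\big)+C_5\sum_i\big(|\vartheta_i|+\big|2C_2-|\vartheta_i|\big|\big).
$$

**Constants.** Let $R=10/\eta_{\ell-1}$, and let $C_0$ be twice the sensitivity of $\phi_{\ell-1}$. Let $E\ge1$ bound $\mathrm{Run}_c$ when $\|\tau_c\|_\infty\le2$. Take a polynomially bounded prime $Q\ge100\lambda E$, and put $C_1=QE+1$. The *box* is the set $\|\vartheta\|_\infty\le2C_2+1$. Choose the remaining constants in the following order, uniformly over the keys and over $\nu,k\le\lambda$.

1. $C_2\ge100(C_1+R\|b\|_\infty)$.
2. $C_3\ge4q(2C_2+3)$ is large enough that $\mathrm{Tune}\le C_1+1$ on the box.
3. $U\ge10^4C_3$ is at least ten times the max-norm Lipschitz constants of Tune and Work.
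4. $C_4$ exceeds by 1 every $|a_g|$ in the first Gauge sum on the box, and is large enough for (4.2) below.
5. $C_5\ge C_4$ exceeds the Lipschitz constant of everything outside the second Gauge sum.
6. $\eta_\ell\le0.01$ is so small that offset changes of max-norm at most $\eta_\ell$ alter no own gate or subformula by more than $0.01$.

At level 0 only items 4 and 6 are needed. We will have $P\ge U^{12}$, and $k$ is the largest integer with $U^{2k+2}\le P$. Hence $U^k\ge P^{1/3}$.

By (F1), (F2) and induction, all sizes, coefficients, biases and sensitivities are polynomial, as is $1/\eta_\ell$. No factor $P$ occurs in these bounds, because the $t_{g,j}$ are free variables. We also have
$$
\phi_\ell(\theta,y)\ge\|\theta\|_1+\|y\|_1\qquad\text{for all }\theta,y. \tag{4.2}
$$
Indeed, Gauge is at least $C_4$ times the $\ell_1$-norm of the own variables and all own gates. The other own terms and the own offsets are bounded by a polynomial multiple of that norm, with a factor independent of $C_4$ and $C_5$. By induction, child $c$ contributes at least $\|\theta_c\|_1+\|y_c\|_1-\|p_c\|_1$.

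A configuration $(\theta,y)$ is *proper* for $(s,w)$ if $y=b_\ell(s,w)+e$ with $\|e\|_\infty\le\eta_\ell$, and $\theta$ is $P^{-25}$-stationary for $\phi_\ell(\cdot,y)$. It is *correct* if its output gates are nonzero and their sign vector $s'$ satisfies $v(s')\ge v(s)+G_\ell$. At level 0, every proper configuration is correct.

Let $\tau_g^0$ be the value of $\tau_g$ obtained by setting $p_g=-y_g$ and solving the perturbed Pipe equations with the given $x$.

**Lemma 4.1.** In a proper configuration at level $\ell\ge1$, the following hold.

- (a) $\operatorname{mar}(x)\ge1.4$, and at most $4QE$ children have $\|\tau_c^0\|_\infty>3$.
- (b) Every selected child with $\|\tau_c^0\|_\infty\le4$ is, after scaling by $P/R$, proper for $(\operatorname{sgn}u_k,w_c)$. On its rigid gates, its deviation from the nominal bias is $e'_g=-(e_{g^*}+\tau_g^0)/R$.
- (c) If one such child is correct, then so is the machine.

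*Proof.* Each move used below decreases the objective at a rate of at least $P^{-21}$ times its speed, so stationarity excludes it. The slowest occurs in Step 4, where $10^{-3\nu}\ge P^{-18}$. All numerical comparisons leave room for the errors of $0.01$.

*Step 1: Gauge.* By the choice of $C_5$, a coordinate with $|\vartheta_i|>2C_2+0.01$ could be moved inward. So $\vartheta$ is in the box. The first Gauge sum is then locally constant, both in the variables and in the output offsets. The moves below involve only coordinates that move inward or have magnitude below $2C_2-1$, so we may ignore Gauge.

It follows, at level 0 as well, that in a correct proper configuration the derivative of $\phi_\ell$ in the $i$th output offset is $-s_i'/P$.

*Step 2: every stage is in a Keep branch.* We use induction on $j$, assuming $\operatorname{mar}(u_{j-1})\ge1.7$. Then $\mathrm{Copy}_{0,u_{j-1}}\le1.3C_3$, so an active branch has $\mathrm{Bad}_i\le4UC_3$. Its predicate therefore holds, and its margin condition holds within $0.05$.

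Suppose that this branch is $\mathrm{Copy}_{i,o}$. Moving a coordinate of $u_j$ toward its target gains at rate $U^{-2j}$. By (F3), stage $j-1$ may be replaced by its Keep branch, which does not involve $u_j$. Stage $j+1$, Work and the output term each lose at most a tenth of that rate. Hence $u_j$ is within $0.01$ of $2\operatorname{sgn}o$ in each coordinate. But then $\mathrm{Keep}_i<\mathrm{Copy}_{i,o}$, a contradiction.

So a Keep branch is active and $\operatorname{mar}(u_j)\ge1.7$. From now on we replace all stages by their active Keep branches, which do not involve the chains.

*Step 3: the Pipe equations hold.* Otherwise take the last violated equation in a chain. Move its variable at unit speed toward the solution, and keep the later equations satisfied. All $t$-variables move at speed at most $P$. Pipe gains at rate $U$, and the other terms lose at most $U/10$.

In the remaining moves, the $t$-variables follow so that these equations stay satisfied.

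*Step 4: Work is active.* Shrinking $(\theta_c,y_c+p_c)$ radially gains at rate at least $\|\theta_c\|_1+\|y_c+p_c\|_1$, by homogeneity and (4.2). Each of $\mathrm{Tune}/P$ and $\mathrm{Test}_c/P$ loses at most half of this. Consequently
$$
p_c=-y_c\quad\text{if Tune is active, or if Work and its }\mathrm{Test}_c\text{ branch are active.} \tag{4.3}
$$

Suppose that Tune is active, and let $d$ be an active sign for $(g,j)$. Moving $x_{g,j}$ toward its target near $2d$ gains at rate $10^{-3j}/(C_3P)$. The later digits lose at most a fraction $50\sum_{i\ge1}10^{-3i}(3/2)^{i-1}<0.1$ of this. Hence $|x_{g,j}-2d|\le0.01$. Comparing with the branch $-d$ now gives $d\,t_{g,j-1}\ge-0.1$.

By (4.3), $|t_{g,0}|\le\eta_\ell$. If $|t|\le1.5$ and $dt\ge-0.1$, then $|\frac32t-d|\le1.25$. So all $|t_{g,j}|\le1.5$ by induction. It follows that $\mathrm{Work}\le QE+0.01<\mathrm{Tune}$, a contradiction.

*Step 5: proof of (a).* We now know that $\mathrm{Work}\le C_1+2$. By the choice of $C_2$, we have $\operatorname{mar}(x)\ge1.4$, the selected children are in their Run branches, and the others are in their Test branches. Also, all $|\tau_g|\le C_2-1$.

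By (4.3), an unselected child has $\tau_c=\tau_c^0$. If $\|\tau_c^0\|_\infty>3$, its nominal Test term exceeds $1/2$. Counting the selected children as well, the number in (a) is at most $2(C_1+3)+Q\le4QE$.

*Step 6: proof of (b).* Once an outer clip in a chain saturates, all later ones do. Thus $\tau_g$ is a single affine function of $p_g$, with slope $P$, wherever $|\tau_g|\le C_2-1$. For a child as in (b), this gives
$$
y_c+p_c=(\tau_c-\tau_c^0)/P .
$$
Since $C_0$ is twice the child's sensitivity, moving $p_g$ shows that every summand of $\mathrm{Run}_c$ is at its minimum. Hence $y_c+p_c=(R/P)(b+e')$ with $\|e'\|_\infty\le7/R\le\eta_{\ell-1}$.

On rigid gates we have $\tau_g-Rb_g+e_{g^*}=0$, which gives the formula for $e'_g$. The variables $\theta_c$ occur only in the child's term, and homogeneity preserves slopes under scaling. So the child is proper.

*Step 7: proof of (c).* Let the child be correct with output $s'$. If $s_i'(o_c)_i<1.9$, move the corresponding $p_g$ in direction $s'_i$. This does not increase $\mathrm{Run}_c$, and by Step 1 it gains at rate $1/P$. Hence $o_c$ has sign $s'$ and margin at least $1.9$.

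Stage $k$ thus has a candidate $o$ with margin at least $1.7$ and
$$
v(\operatorname{sgn}o)\ge v(\operatorname{sgn}u_j)+U^{k-j}G_{\ell-1}\qquad(j=k).
$$
Whenever stage $j$ has such a candidate, its active branch $\mathrm{Keep}_i$ must have $i=U$, since otherwise $\mathrm{Copy}_{i+1,o}<\mathrm{Keep}_i$. Then $u_j$ is such a candidate for stage $j-1$. Downward induction gives $v(\operatorname{sgn}u_1)\ge v(s)+G_\ell$. ∎

*Proof of Theorem 4.2.* Suppose that such an algorithm exists, with running time of degree $a$. Take $D\ge75a/\delta$. Choose $\nu$ minimal such that $P\ge T^{3/D}$ and $P\ge U^{12}$ at every level. Then $\nu\le\lambda$ for large instances, and $G_D\ge P^{D/3}\ge T$.

Draw the keys, and form (4.1) from $\phi_D$ with an arbitrary starting string $s$. By (4.2), $\Theta_0\ge0$. Take $\epsilon=P^{-25}/S$, and an inverse polynomial $\sigma$ such that $\|\xi\|_\infty\le\eta_D$ with probability at least $0.9$.

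The algorithm runs in time $P^{25a}\operatorname{poly}(\lambda)\le T^\delta\operatorname{poly}(|I|)$. By Lemma 3.2, with probability at least $0.4$ it returns the signs of a proper configuration.

Starting at the root, repeatedly descend to a selected child with $\|\tau^0_c\|_\infty\le4$. If the descent reaches level 0, Lemma 4.1 shows that the root is correct, so $\operatorname{sgn}u_1$ is a sink. It remains to show that the descent is blocked only with negligible probability.

Fix $\xi$ and a position in the tree. By Lemma 4.1(b) and the definition of labels, the deviations on the rigid gates at that position are determined by $\xi$ and $w$. Since the inner clips are saturated, $\tau^0$ is then determined by $(w,\operatorname{sgn}x)$. Each level of this computation is $\mathcal O(P)$-Lipschitz, so $\mathcal O(D\lambda)$ bits of precision give $\tau^0$ within $1/4$.

The circuit that performs this computation does not depend on the keys. Its size is polynomial in $\lambda$ and the number of rigid gates. In particular, it has a size bound that is fixed before the hash family at that level is chosen.

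Let $\mathcal S\subseteq\mathbb F_Q^2$ be the set of children whose computed norm exceeds $3.5$. If the descent is blocked here, $\mathcal S$ contains the entire graph of the hash polynomial. By Lemma 4.1(a), $|\mathcal S|\le4QE$.

The Guruswami–Sudan algorithm [8] lists, in polynomial time, all polynomials of degree below $\lambda$ whose graphs have more than $\sqrt{\lambda|\mathcal S|}$ points in $\mathcal S$. Here $\sqrt{\lambda|\mathcal S|}\le Q/5$. So, for some index $i$,
$$
H_\kappa(w,\operatorname{sgn}x)=\Gamma_i(w,\operatorname{sgn}x),
$$
where $\Gamma_i$ computes $\mathcal S$ and returns the $i$th member of the list.

The string $(w,\operatorname{sgn}x)$ can be read from the returned signs. The whole procedure has circuits of size at most $2^{\lambda^\delta}$. By (H1) and a union bound over the polynomially many positions and indices, blocking has negligible probability. We therefore find a sink with probability at least $1/3$, contradicting (H2). ∎

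## 5 Conclusion

After a small random perturbation of the network equations, the approximate d-stationary points of [12] can be computed in polynomial time, without enumerating pieces. This fails for unperturbed problems unless NP $\subseteq$ BPP. Under (H1) and (H2), it also fails if the witness itself is required.

The exponents in Theorem 3.1 are large, and we make no claim about practical speed. The noise acts on the equations and not only on the data. The running time grows with the penalty parameters, which may have to be large for the penalty to be exact. Whether a point near a true local minimizer can be found in smoothed polynomial time is not settled here.
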